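# The Coverage of Hospital-level Demand Intervals under Arbitrary Multiplicative Forecast Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals can turn a point forecast of demand into a prediction interval by mixing a Poisson distribution over the forecast's relative error. The DICE method of Yang, Zhang, Glynn and Scheinker does this with lognormal errors. Its model holds mean demand fixed and treats the forecast as random, but its interval is computed with these roles exchanged. We ask whether coverage survives the exchange, and find that the two ends of the interval behave differently. The upper limit, which drives capacity decisions, is valid for every mean, every level and every error distribution. The lower limit is valid when the log error has a log-concave density, and among smooth densities this condition is necessary. Over all error distributions, a lower limit of nominal error $\alpha$ has worst-case error $(C+o(1))\,\alpha\sqrt{\log(1/\alpha)}$ as $\alpha\to0$, with an explicit constant $C\approx0.39$. We also give a finite-sample upper limit that needs neither the hospital's share of regional demand nor the error distribution.

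## 1 Introduction

A hospital that expects a surge must decide in advance whether to add staff or postpone elective procedures. The forecasts available to it are usually regional and usually imperfect. DICE (Demand Intervals from Consistent Estimators) [1] converts them into hospital-level prediction intervals. In the deployment described in [1], leadership asked to be alerted when the upper end of the interval crossed a threshold. The value of such an alert depends on how often demand exceeds that upper end.

An example shows why this frequency is not obvious, even when all parameters are known. Suppose the mean load on a ward is 20 patients and the forecast is 12. DICE multiplies 12 by a random relative error, adds Poisson noise, and reports quantiles of the result. Without the Poisson noise this would be exact, because the ratio of the mean to the forecast has a known distribution. However, the relative size of Poisson noise depends on the mean. The interval is built from the noise at loads near 12, while the ward experiences the noise at 20. A forecast that is too high produces the opposite mismatch, and the two effects need not cancel.

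More historical data cannot remove this mismatch, so the consistency result of [1] does not settle the question. Our contributions are the following.

- We prove that the upper limit has at least nominal coverage, with no assumption on the error distribution (Theorem 1).
- We prove the same for the lower limit under log-concavity, which includes the lognormal model, and we prove a converse (Theorem 2).
- We find the asymptotic worst-case error of the lower limit, including its leading constant (Theorem 3).
- We extend the guarantees to estimated error distributions, and give a distribution-free upper limit (Section 7).

## 2 Literature

Prediction intervals for Poisson counts are reviewed in [2]. Averaging a Poisson tail over an uncertain mean gives a prior-predictive tail probability [3], known in particle physics through the hybrid method of Cousins and Highland [4]. Its behavior at a fixed true mean has mostly been studied numerically. Cousins, Linnemann and Tucker [5] report severe undercoverage at small levels when the measurement error is Gaussian. They also prove that, with a Poisson auxiliary measurement and a flat prior, the method coincides with an exact conditional test. The distinction between errors independent of the truth and errors independent of the reported value goes back to Berkson [6].

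The DICE limits can also be obtained by combining two one-sample confidence distributions, as in the melded intervals of Fay, Proschan and Brittain [7]. Those authors conjectured that melding preserves coverage. Fay, Mateja and Grieco [8] review the evidence, including a counterexample of Frey and Zhang for medians. Taraldsen [9] recently proved validity in the related Behrens–Fisher problem, using a concentration property of normal errors.

These results concern particular families of distributions. We know of no earlier guarantee for this construction that covers every error distribution, and no earlier determination of its worst case. Our Lemma 1 is the classical star ordering of gamma distributions [10, 11], and we include its short proof. Section 7 uses the exchangeability argument of conformal prediction [12].

## 3 Setting

In [1], the regional count on day $r$ is Poisson with an unknown, nonrandom mean $\lambda_r$. The forecast is $F_r=\lambda_r/\Gamma_r$, where $\Gamma_r$ is independent of the counts. Each patient belongs to the unit of interest with probability $p$, so the unit's count $A_r$ is Poisson with mean $p\lambda_r$.

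Until Section 7, we take $p$ and the distribution of $\Gamma_r$ as known. We write $A=A_r$, $\lambda=p\lambda_r$, $F=pF_r$ and $\Gamma=\Gamma_r$. If $\mathcal P(t)$ denotes a Poisson random variable (rv) with mean $t$, the model is

$$A\sim\mathcal P(\lambda),\qquad F=\lambda/\Gamma,\qquad A\text{ and }\Gamma\text{ independent}.\tag{3.1}$$

We allow $\Gamma$ to have any distribution on $(0,\infty)$, and we set $Y=\log\Gamma$. In [1], $Y$ is normal.

Let $q_k(t)=e^{-t}t^k/k!$ and $Q_k(t)=\sum_{i=0}^kq_i(t)$, with $Q_{-1}=0$. Then $Q_k'=-q_k$ and $Q_k(t)=P(T_{k+1}>t)$, where $T_k$ is a gamma rv with shape $k$ and scale 1, independent of everything else. The DICE predictive distribution at a forecast value $f$ is

$$G_k(f)=\mathbb E\,Q_k(f\Gamma)=P(\Gamma<T_{k+1}/f).\tag{3.2}$$

Fix $\alpha\in(0,1)$. The lower limit $\ell(f)$ is the largest $j\ge0$ with $G_{j-1}(f)\le\alpha$. The upper limit $u(f)$ is the smallest $k$ with $1-G_k(f)\le\alpha$. The nominal $100(1-\delta)\%$ interval takes $\alpha=\delta/2$. We study the error probabilities

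$$R^+=P(A>u(F)),\qquad R^-=P(A<\ell(F)).$$

Neither changes when $\Gamma$ is multiplied by a constant. Our results therefore apply to both the biased and the unbiased models of [1].

The function $G_k(f)$ decreases continuously and strictly from 1 to 0 in $f$, and increases strictly to 1 in $k$. Hence the equations $G_k(a_k)=1-\alpha$ and $G_k(b_k)=\alpha$ define sequences that increase strictly to infinity, and

$$\{u(F)\le k\}=\{\Gamma\ge\lambda/a_k\},\qquad \{\ell(F)>k\}=\{\Gamma\le\lambda/b_k\}.\tag{3.3}$$

## 4 Upper Limits with Arbitrary Forecast Errors

We begin with the end of the interval that matters for capacity.

**Theorem 1.** *For every distribution of $\Gamma$, every $\lambda>0$ and every $\alpha\in(0,1)$, we have $R^+\le\alpha$.*

The proof uses a crossing property of Poisson distribution functions.

**Lemma 1.** *Let $k\ge1$ and $c>1$. The function $D(t)=Q_{k-1}(t)-Q_k(ct)$ has exactly one zero on $(0,\infty)$. It is negative before that zero and positive after it.*

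*Proof.* We have
$$D'(t)=q_{k-1}(t)\left(c^{k+1}te^{-(c-1)t}/k-1\right).$$
The last factor is strictly unimodal and tends to $-1$ at both ends of $(0,\infty)$. It is positive somewhere, because $D(0)=D(\infty)=0$. So $D$ strictly decreases from 0, then strictly increases, then strictly decreases to 0. ∎

*Proof of Theorem 1.* Set $X_k=1-Q_k(a_k\Gamma)$, so that $\mathbb EX_k=\alpha$. Let $E_k=\{\Gamma\ge\lambda/a_k\}$ and $E_{-1}=\emptyset$.

On $E_k\setminus E_{k-1}$ we have $u(F)=k$ and $1-Q_k(\lambda)\le X_k$. Since $A$ is independent of $\Gamma$,

$$R^+\le\sum_{k\ge0}\big(\mathbb E[X_k;E_k]-\mathbb E[X_k;E_{k-1}]\big).\tag{4.1}$$

For $k\ge1$, the difference $X_k-X_{k-1}$ has mean zero. By Lemma 1 with $c=a_k/a_{k-1}$, it is first negative and then positive as a function of $\Gamma$. Its expectation over any event $\{\Gamma\ge\gamma\}$ is therefore nonnegative. In particular,
$$\mathbb E[X_k;E_{k-1}]\ge\mathbb E[X_{k-1};E_{k-1}].$$
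After this substitution, (4.1) telescopes. Its partial sum up to $n$ is at most $\mathbb E[X_n;E_n]\le\alpha$. ∎

Equality holds when $\Gamma\equiv1$ and $\lambda=a_k$. By conditioning, the theorem also covers a random $\lambda$ independent of $\Gamma$.

In the Berkson model, where $\Gamma$ is instead independent of $F$, the limit $u(F)$ is the exact conditional quantile of $A$. Given the error distribution, a manager who uses the upper limit thus need not know which of the two models describes the forecaster.

## 5 Lower Limits with Log-concave Errors

For the lower limit, the crossing in Lemma 1 has the unfavorable sign, and the shape of the error distribution matters.

**Theorem 2.** *Suppose $Y$ has density $\varphi$ and distribution function $H$.*

*(a) If $\varphi$ is log-concave, then $R^-\le\alpha$ for every $\lambda>0$ and $\alpha\in(0,1)$.*

*(b) Suppose $\varphi$ is positive and twice continuously differentiable near $y_*$, and $(\log\varphi)''(y_*)>0$. Then, at the level $\alpha=H(y_*)$, we have $R^->\alpha$ for all sufficiently large $\lambda$.*

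Consider densities that are positive and twice continuously differentiable on an open interval and zero outside it. Among these, the lower limit is valid at all means and levels if and only if the density is log-concave. In particular, the lognormal interval of [1] has coverage at least $1-\delta$ at every mean.

By contrast, let $Y$ be a scaled Student rv with four degrees of freedom. Its 2.5% quantile lies where $\log\varphi$ is strictly convex, so part (b) applies at $\alpha=0.025$.

Both parts rest on an exact formula for $R^-$. Put $\theta=\log\lambda$, $c_k=\log b_k$ and $h_k(s)=H(s-c_k)$. By (3.3), $R^-=\sum_kq_k(e^\theta)h_k(\theta)$. The density of $\log T_k$ is $kq_k(e^s)$, so the equation $G_k(b_k)=\alpha$ reads

$$\int_{-\infty}^\infty(k+1)q_{k+1}(e^s)h_k(s)\,ds=\alpha.\tag{5.1}$$

Define $\beta_0=h_0'$ and $\beta_k=h_k'-k(h_{k-1}-h_k)$ for $k\ge1$, and set
$$W_k(\theta)=\int_{-\infty}^\theta q_k(e^s)\beta_k(s)\,ds.$$
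Differentiation gives, almost everywhere,

$$\frac{d}{ds}\big[q_k(e^s)h_k(s)\big]=q_k(e^s)\beta_k(s)+kq_k(e^s)h_{k-1}(s)-(k+1)q_{k+1}(e^s)h_k(s),\tag{5.2}$$

where the middle term is absent for $k=0$. Integrating over the line and using (5.1), we obtain

$$W_0(\infty)=\alpha,\qquad W_k(\infty)=0\quad(k\ge1).\tag{5.3}$$

Next, sum (5.2) over $k\le n$ and integrate up to $\theta$. The last two terms telescope, leaving a remainder of size at most $P(T_{n+1}\le\lambda)\to0$. Hence

$$R^-=\sum_{k\ge0}W_k(\theta).\tag{5.4}$$

Finally, let $k\ge1$ and $\Delta_k=c_k-c_{k-1}>0$. Wherever $\varphi(s-c_k)>0$, we have

$$\beta_k(s)=\varphi(s-c_k)\big(1-\kappa_k(s)\big),\qquad 
\kappa_k(s)=k\int_0^{\Delta_k}\frac{\varphi(s-c_k+x)}{\varphi(s-c_k)}\,dx.\tag{5.5}$$

*Proof of Theorem 2(a).* Let $k\ge1$. By log-concavity, the set on which $\varphi(s-c_k)>0$ is an interval, and $\kappa_k$ is nonincreasing there. To the left of this interval $\beta_k\le0$, and to its right $\beta_k=0$.

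Thus $\beta_k$ changes sign at most once, from negative to positive. By (5.3), $W_k(\theta)\le0$ for every $\theta$. Now (5.4) gives $R^-\le W_0(\theta)\le\alpha$. ∎

Part (b) is proved in Appendix A.1.

## 6 Lower Limits with Arbitrary Forecast Errors

We now determine how far the lower limit can fail. Let $\bar R(\alpha)$ be the supremum of $R^-$ over all $\lambda>0$ and all distributions of $\Gamma$. For $0<x<1$, define

$$L(x)=\frac{\log(1/x)}{1-x},\qquad v(x)=\sqrt{L(x)\big(L(x)-1\big)},$$

and set $L(1)=1$ and $v(1)=0$.

**Theorem 3.** *For every $\alpha\in(0,1)$, we have $\bar R(\alpha)\le\alpha(1+\log(1/\alpha))$. Moreover,*

$$\lim_{\alpha\to0}\frac{\bar R(\alpha)}{\alpha\sqrt{\log(1/\alpha)}}=C,\qquad C=\frac1{\sqrt{2\pi}}\int_0^1v(x)\,dx\approx0.39.\tag{6.1}$$

*The limit is unchanged if $\Gamma$ is restricted to finite mixtures of lognormal distributions.*

To prove the first assertion, put $y_k=\log(\lambda/b_k)$. Then

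$$\alpha=\mathbb E\,Q_k(\lambda e^{Y-y_k})\ge P(Y\le y_k)\,Q_k(\lambda).\tag{6.2}$$

By (3.3), $R^-\le\mathbb E\min\{1,\alpha/Q_A(\lambda)\}$. Since $Q_A(\lambda)$ is stochastically larger than a uniform rv, this is at most $\int_0^1\min\{1,\alpha/x\}\,dx=\alpha(1+\log(1/\alpha))$.

The sharp rate comes from using the equalities in (6.2) for different $k$ together. Set
$$\nu_k=P(y_{k+1}<Y\le y_k),\qquad w_k=\frac{\nu_kQ_k(\lambda)}{\alpha},\qquad K_{kj}(d)=\frac{Q_k(\lambda e^d)}{Q_j(\lambda)}.$$
On the event defining $\nu_k$, we have $\ell(F)=k+1$. Using also that $Q_k$ is decreasing, we find

$$R^-=\alpha\sum_kw_k,\qquad \sum_jw_jK_{kj}(y_j-y_k)\le1\quad\text{for every }k.\tag{6.3}$$

The locations $y_k$ depend on the error distribution, and we eliminate them by symmetrizing. Define $S_{kk}=1$ and, for $j\ne k$,
$$S_{jk}=\inf_{d\in\mathbb R}\tfrac12\big(K_{kj}(d)+K_{jk}(-d)\big).$$
For a finite set $B$ of indices, write $w(B)=\sum_{k\in B}w_k$. Multiplying the inequality in (6.3) by $w_k$ and summing over $B$ gives

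$$\sum_{j,k\in B}S_{jk}w_jw_k\le w(B).\tag{6.4}$$

The matrix $S$ depends only on $\lambda$. Appendix A.3 bounds it below by a Gaussian kernel and deduces the upper bound in (6.1). Appendix A.4 constructs distributions that attain it asymptotically.

Theorem 3 implies that dividing $\alpha$ by a fixed constant cannot make the lower limit valid at all levels. Appendix A.4 shows that lowering it by a fixed number of beds cannot do so either.

The growth in (6.1) is slow, and the formula is not a numerical approximation at conventional levels. At those levels the nonasymptotic bound applies. Together with Theorem 1, it shows that a nominal 95% interval has coverage above 85% for every error distribution.

## 7 Prediction Limits with an Unknown Error Distribution

### 7.1 Estimated Parameters

Suppose the limits $\hat\ell$ and $\hat u$ are computed from $F_r$ and an estimate of the distribution of $p\Gamma_r$. Let $D_n$ be the Kolmogorov distance between the estimated and true distributions. By (3.2), each value of the predictive distribution function changes by at most $D_n$. Theorem 1 at level $\alpha+\varepsilon$ therefore gives, for every $\varepsilon>0$,

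$$P(A_r>\hat u)\le\alpha+\varepsilon+P(D_n>\varepsilon).\tag{7.1}$$

Under log-concavity, the same bound holds for $P(A_r<\hat\ell)$. The estimate need not be independent of $(A_r,F_r)$.

In the lognormal model of [1], with $p>0$ and positive error variance, consistent parameter estimates make $D_n\to0$ in probability. The plug-in interval then has asymptotic coverage at least $1-\delta$, uniformly in the future mean $\lambda_r$.

### 7.2 Exchangeable Errors

Theorem 1 also applies to empirical distributions, which leads to a finite-sample procedure. Suppose we have observed $(A_i,F_i)$ for $-n\le i\le-1$, together with $F_r$.

We assume that the counts $A_i\sim\mathcal P(p\lambda_i)$, including $A_r$, are independent of one another and of the errors. We also assume that $\Gamma_{-n},\dots,\Gamma_{-1},\Gamma_r$ are exchangeable. This replaces the autoregressive assumption of [1] and does not include it. The share $p>0$, the means and the error distribution are all unknown.

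*Algorithm 1.*

1. Fix $\eta\in(0,1)$. For each past day, solve $Q_{A_i}(t_i)=\eta$ and set $\gamma_i=t_i/F_i$.
2. Return the smallest integer $\bar u\ge0$ for which
$$\frac1{n+1}\Big(1+\sum_{i=-n}^{-1}\big[1-Q_{\bar u}(\gamma_iF_r)\big]\Big)\le(1-\eta)\alpha,$$
or $\bar u=\infty$ if there is none.

The limit is finite whenever $(n+1)(1-\eta)\alpha>1$.

**Corollary 1.** *Under these assumptions, $P(A_r>\bar u)\le\alpha$.*

*Proof.* Call a past day good if $t_i\ge p\lambda_i$. A day fails to be good when $Q_{A_i}(p\lambda_i)<\eta$, which has probability at most $\eta$. So the number $N$ of good days stochastically dominates a binomial rv with parameters $n$ and $1-\eta$. It follows that
$$\mathbb E\frac1{N+1}\le\frac1{(n+1)(1-\eta)}.$$

Condition on the past counts and on the unordered collection of the $N+1$ values $p\Gamma_i$ from the good days and day $r$. Then $p\Gamma_r$ is a uniform draw from this collection and is independent of $A_r$. Thus $(A_r,F_r)$ follows (3.1), with the empirical distribution of the collection as its error distribution.

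On good days, $p\Gamma_i\le\gamma_i$. The predictive probability of exceeding $\bar u$ under this empirical distribution is therefore at most $\alpha'=(1-\eta)\alpha(n+1)/(N+1)$. By Theorem 1, the conditional probability that $A_r>\bar u$ is at most $\alpha'$. This is trivial if $\alpha'\ge1$. Taking expectations completes the proof. ∎

## 8 Conclusions

We have determined what happens to coverage when a Poisson demand interval treats the forecast as fixed and the mean as random. The upper limit is always valid, including for skewed, heavy-tailed and multimodal errors. The lower limit is valid under log-concavity. In general, its error can be inflated by a factor asymptotic to $C\sqrt{\log(1/\alpha)}$, and by no more. This asymmetry favors hospitals, for which a shortage of beds is usually the costlier mistake.

The guarantees average over forecast errors, so they are not conditional on the forecast issued on a particular day. They also require Poisson counts and a relative error whose distribution does not depend on the mean. We have not evaluated Algorithm 1 on hospital data, and it may be conservative when past counts are small.

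## Appendix

### A.1 Proof of Theorem 2(b)

We write $e^{-\Omega(k)}$ for a quantity whose absolute value decays exponentially in $k$. Choose $\varepsilon,\chi>0$ such that $\varphi>0$ and $(\log\varphi)''\ge\chi$ on $[y_*-3\varepsilon,y_*+3\varepsilon]$.

Since $T_{k+1}/k\to1$ in probability and $H$ is strictly increasing near $y_*$, equation (5.1) gives $c_k=\log k-y_*+o(1)$. In particular, $\Delta_k\to0$.

For $k\ge1$ we have $|\beta_k(s)|\le\varphi(s-c_k)+k$. Hence, for any measurable set $V$,

$$\int_Vq_k(e^s)|\beta_k(s)|\,ds\le\sup_{s\in V}q_k(e^s)+P(\log T_k\in V).\tag{A.1}$$

Let $V_k=[\log k-2\varepsilon,\log k+2\varepsilon]$, and let $\mu_k$ be the measure on $V_k$ with density $q_k(e^s)\varphi(s-c_k)$. Its mass $|\mu_k|$ is of exact order $1/k$. For the complement of $V_k$, Chernoff bounds make (A.1) equal to $e^{-\Omega(k)}$. Thus (5.3) and (5.5) give

$$\int(1-\kappa_k)\,d\mu_k=e^{-\Omega(k)}.\tag{A.2}$$

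Uniformly on $V_k$, we have $\kappa_k=k\Delta_k(1+o(1))$, so (A.2) forces $k\Delta_k\to1$. Differentiating (5.5) now gives, on $V_k$ and for large $k$,
$$\kappa_k'\ge(1-o(1))\,k\chi\Delta_k^2/2\ge\chi/(4k).$$

Let $\lambda\to\infty$, and consider first the indices with $|\log k-\theta|\le\varepsilon$. By (A.2),
$$W_k(\theta)=\frac1{|\mu_k|}\iint_{s\le\theta<s'}\big(\kappa_k(s')-\kappa_k(s)\big)\,d\mu_k(s)\,d\mu_k(s')+e^{-\Omega(\lambda)}.$$
Every double integral here is nonnegative. For $k=\lfloor\lambda\rfloor$, the central limit theorem shows that $\{s\le\theta\}$ and $\{s'\ge\theta+\lambda^{-1/2}\}$ both have $\mu_k$-mass of order $1/\lambda$. That index therefore contributes at least a positive constant times $\lambda^{-5/2}$.

For $1\le k<\lambda e^{-\varepsilon}$, (5.3) and (A.1) with $V=(\theta,\infty)$ give $|W_k(\theta)|\le Q_k(\lambda)$. For $k>\lambda e^\varepsilon$, taking $V=(-\infty,\theta]$ gives $|W_k(\theta)|\le2P(A\ge k)$. These terms sum to $e^{-\Omega(\lambda)}$.

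Finally, $W_0(\theta)\ge\alpha-e^{-\lambda}$. By (5.4), $R^->\alpha$ for all large $\lambda$. ∎

### A.2 Preliminaries for Theorem 3

Let
$$m_k(t)=\mathbb E[\mathcal P(t)\mid\mathcal P(t)\le k]=tQ_{k-1}(t)/Q_k(t),$$
which is nondecreasing in $k$. We have

$$-t\frac{d}{dt}\log Q_k(t)=\frac{tq_k(t)}{Q_k(t)}=t-m_k(t)\ge t-k.\tag{A.3}$$

The quantity $tq_k(t)/Q_k(t)$ increases in $t$, because $Q_k/q_k$ is a polynomial in $1/t$ with positive coefficients.

Given $\mathcal P(t)\le k$, successive probabilities of $k-\mathcal P(t)$ have ratio at most $k/t$. Comparison with a geometric distribution gives

$$0\le k-m_k(t)\le\frac{k}{t-k}\qquad(k<t).\tag{A.4}$$

The function $L$ is decreasing and satisfies $1\le L(x)\le\min\{1/x,\,1+\log(1/x)\}$. So $v$ is decreasing and integrable. Put
$$I(x)=1-x+x\log x,\qquad J(x)=\int_x^1v(s)\,ds.$$
We will use the bounds

$$(1-x)^2\le2I(x),\qquad J(x)^2\le J(0)^2I(x)\qquad(0\le x\le1).\tag{A.5}$$

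The first follows from $I''\ge1$. For the second, both $J^2$ and $I$ vanish at 1, and
$$\frac{(J^2)'(x)}{I'(x)}=2\,\frac{J(x)}{1-x}\sqrt{1-\frac1{L(x)}}$$
is decreasing. The ratio $J(x)^2/I(x)$ is the average of this function over $[x,1]$ with weight $-I'$. It is therefore largest at $x=0$, where $I(0)=1$.

### A.3 The Upper Bound in (6.1)

In this subsection, $m_k$ means $m_k(\lambda)$.

**Step 1: two inequalities for a pair $j<k$.** We have
$$Q_k(\lambda e^d)/Q_k(\lambda)=e^{-\lambda(e^d-1)}\,\mathbb E[e^{dA}\mid A\le k].$$
Jensen's inequality gives, for every real $d$,

$$K_{kj}(d)K_{jk}(-d)\ge\exp\{-2\lambda(\cosh d-1)+d(m_k-m_j)\}.\tag{A.6}$$

The first factor on the left decreases in $d$, and the second increases. Let $d_{jk}>0$ solve $K_{kj}(d_{jk})=1$, and write $\tau_i=d_{i-1,i}$.

By Lemma 1, $Q_i(te^{\tau_i})\le Q_{i-1}(t)$ for $t\ge\lambda$. Iterating gives $d_{jk}\le\sum_{j<i\le k}\tau_i$. Integrating (A.3) with respect to $\log t$ from $\lambda$ to $\lambda e^{\tau_i}$ gives $\log(\lambda/m_i)\ge\tau_i(\lambda-m_i)$. Hence

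$$d_{jk}\le\sum_{j<i\le k}\tau_i,\qquad \lambda\tau_i\le L(m_i/\lambda)\le1+\log(1+\lambda/i).\tag{A.7}$$

The last inequality uses $m_i/\lambda\ge q_{i-1}(\lambda)/(q_{i-1}(\lambda)+q_i(\lambda))=i/(i+\lambda)$.

**Step 2: a rough bound.** Suppose $\lambda\ge1$ and $d_{jk}\le\lambda^{-1/2}$. If $d\le d_{jk}$, then $K_{kj}(d)\ge1$. If $d\ge d_{jk}$, then (A.6) gives
$$K_{jk}(-d)\ge K_{jk}(-d_{jk})\ge e^{-2(\cosh1-1)}>\tfrac13.$$
Thus $S_{jk}\ge1/6$.

Group the integers $k\in[a,b]$ by the integer part of $\sqrt\lambda\sum_{a<i\le k}\tau_i$. By (6.4) and (A.7), each group has weight at most 6. Therefore

$$w([a,b])\le6+\frac6{\sqrt\lambda}\sum_{a<i\le b}\big(1+\log(1+\lambda/i)\big).\tag{A.8}$$

**Step 3: a sharp bound for nearby indices.** Fix $\varepsilon\in(0,1/2)$ and $M\ge1$, and let $\lambda,\omega\to\infty$. We claim that

$$S_{jk}\ge(1-o(1))\exp\Big\{-\frac{(k-j)^2v(k/\lambda)^2}{2\lambda}\Big\},\tag{A.9}$$

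uniformly for $\varepsilon\lambda\le j<k\le\lambda-\omega\sqrt\lambda$ with $k-j\le M\sqrt\lambda$.

By (A.4), $m_i=i+o(\sqrt\lambda)$ throughout this range. So (A.7) gives
$$0<\lambda d_{jk}\le(k-j)L(k/\lambda)+o(\sqrt\lambda).$$
Put $\zeta=(\omega\lambda)^{-1/2}$. For $|d-d_{jk}|\le\zeta$, the exponent in (A.6) equals
$$-\lambda d_{jk}^2+(k-j)d_{jk}+o(1)\ \ge\ -\frac{(k-j)^2v(k/\lambda)^2}{\lambda}-o(1).$$
Here we used that the concave function $-\lambda d^2+(k-j)d$ attains its minimum over $[0,(k-j)L(k/\lambda)/\lambda]$ at the right endpoint. The arithmetic–geometric mean inequality now gives the required bound for these values of $d$.

On the same interval, $\lambda e^{\pm d}=\lambda+O(\sqrt\lambda)$. By (A.3), both $\log K_{kj}(d)$ and $\log K_{jk}(-d)$ eventually have derivatives of magnitude at least $\omega\sqrt\lambda/2$ there. Hence
$$K_{kj}(d_{jk}-\zeta)\ge e^{\sqrt\omega/2},\qquad K_{jk}(-d_{jk}-\zeta)\ge e^{\sqrt\omega/2-O(1)}.$$
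Both eventually exceed 2. By monotonicity, the average defining $S_{jk}$ then exceeds 1 whenever $|d-d_{jk}|>\zeta$. This proves (A.9).

**Step 4: the weight of a block.** Let points $z_k$, $k\in B$, lie in an interval of length $U$. Enlarge it by $\sqrt M$ on each side and apply the Cauchy–Schwarz inequality on the enlarged interval. This gives
$$\sum_{j,k\in B}w_jw_ke^{-(z_j-z_k)^2/2}
=\sqrt{\frac2\pi}\int_{\mathbb R}\Big(\sum_{k\in B}w_ke^{-(z-z_k)^2}\Big)^2dz
\ge\frac{\sqrt{2\pi}\,\operatorname{erf}(\sqrt M)^2}{U+2\sqrt M}\,w(B)^2.$$

For $\varepsilon\le x<1$, let $B$ be the integers in $[x\lambda,x\lambda+M\sqrt\lambda)$ that do not exceed $\lambda-\omega\sqrt\lambda$. Take $z_k=v(x)k/\sqrt\lambda$. Since $v$ is decreasing, (6.4) and (A.9) yield, uniformly in $x$,

$$w(B)\le(1+o(1))\,\frac{Mv(x)+2\sqrt M}{\sqrt{2\pi}\,\operatorname{erf}(\sqrt M)^2}.\tag{A.10}$$

**Step 5: summation.** Write $\Lambda=\log(1/\alpha)$, and take any sequence of levels, means and error distributions with $\Lambda\to\infty$. By (6.2), $R^-\le P(Y\le y_0)\le\alpha e^\lambda$. Subsequences with bounded $\lambda$ are therefore negligible, and we may assume $\lambda\to\infty$.

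Set $\omega=\min(\lambda,\Lambda)^{1/4}$. Let $x_0$ be the smallest $x\in[0,1]$ with $\lambda I(x)\le\Lambda$. By (A.5),

$$(1-x_0)\sqrt\lambda\le\sqrt{2\Lambda},\qquad \sqrt\lambda\,J(x_0)\le J(0)\sqrt\Lambda.\tag{A.11}$$

Five ranges cover all the indices.

1. For $k<x_0\lambda$, Chernoff's bound gives $Q_k(\lambda)\le e^{-\lambda I(k/\lambda)}\le\alpha$. The weight of this range is at most $\sum_k\nu_k\le1$.

2. For $k\ge\lambda+\sqrt\lambda$, Cantelli's inequality gives $Q_k(\lambda)\ge1/2$. By (6.2), these $\nu_k$ sum to at most $2\alpha$, so the weight is at most 2.

3. For $\lambda-\omega\sqrt\lambda<k<\lambda+\sqrt\lambda$, (A.8) bounds the weight by $O(\omega)=o(\sqrt\Lambda)$.

4. The range $x_0\lambda\le k<\varepsilon\lambda$ is empty unless $x_0<1/2$, in which case $\sqrt\lambda\le2\sqrt{2\Lambda}$. By (A.8), its weight is at most
$$6+12\sqrt{2\Lambda}\int_0^\varepsilon\big(1+\log(1+1/x)\big)\,dx.$$

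5. Divide $\max(x_0,\varepsilon)\lambda\le k\le\lambda-\omega\sqrt\lambda$ into consecutive blocks as in Step 4. By (A.11), there are at most $1+\sqrt{2\Lambda}/M$ blocks. Since $v$ is decreasing, the terms $Mv(x)$ sum to at most $Mv(\varepsilon)+\sqrt\lambda J(x_0)$. By (A.10) and (A.11), the weight is at most
$$\left(\frac{J(0)+2\sqrt{2/M}}{\sqrt{2\pi}\,\operatorname{erf}(\sqrt M)^2}+o(1)\right)\sqrt\Lambda.$$

Add these bounds, divide by $\sqrt\Lambda$ and take the upper limit. Letting $M\to\infty$ and $\varepsilon\to0$ gives
$$\limsup_{\alpha\to0}\frac{\bar R(\alpha)}{\alpha\sqrt\Lambda}\le\frac{J(0)}{\sqrt{2\pi}}=C.\qquad∎$$

### A.4 The Lower Bound in (6.1)

Take $\lambda=\log(1/\alpha)$, fix $\varepsilon\in(0,1/2)$, and put $z(x)=\int_x^1L(s)\,ds$. We now prescribe the weights and masses directly. For integers $k\in[\varepsilon\lambda,(1-\varepsilon)\lambda]$, set
$$z_k=z(k/\lambda),\qquad \tilde w_k=\frac{(1-\varepsilon)\,v(k/\lambda)}{\sqrt{2\pi\lambda}},\qquad \tilde\nu_k=\frac{\alpha\tilde w_k}{Q_k(\lambda)}.$$
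All sums below run over these indices.

Because $Q_k(\lambda)\ge q_1(\lambda)=\lambda\alpha$, the masses $\tilde\nu_k$ sum to $O(\lambda^{-1/2})$. Let $Y=z_k$ with probability $\tilde\nu_k$, and put the remaining mass at a point $z_\infty$ to be chosen later. The main task is to show that, uniformly in $k$,

$$\sum_j\tilde w_jK_{kj}(z_j-z_k)\le1-\varepsilon+o(1).\tag{A.12}$$

Write $x=k/\lambda$, $s=j/\lambda$ and $t=e^{z(s)-z(x)}$. If $s\le x$, then $t\ge1$. If $s>x$, then $t\ge x/s$, because $L(\xi)\le1/\xi$. In both cases $x/t\le1-\varepsilon$.

Equations (A.3) and (A.4) therefore give $Q_k(\lambda t)=(1+o(1))\,q_k(\lambda t)/(1-x/t)$, and similarly for $Q_j(\lambda)$. By Stirling's formula, uniformly in $j$ and $k$,

$$K_{kj}(z_j-z_k)=(1+o(1))\sqrt{\frac sx}\;\frac{1-s}{1-x/t}\;e^{-\lambda\Psi(x,s)},\tag{A.13}$$

where $\Psi(x,s)=t-x-x\log(t/x)-I(s)$.

We have $\Psi(s,s)=0$. Since $\partial t/\partial x=tL(x)$,
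$$\frac{\partial\Psi}{\partial x}=(t-x)\left(\frac{\log(1/x)}{1-x}-\frac{\log(t/x)}{t-x}\right).$$
The last fraction is strictly decreasing in $t$. So the derivative has the sign of $t-1$, which is the sign of $x-s$. Hence $\Psi>0$ off the diagonal.

On the diagonal, the first derivative vanishes and $\partial^2\Psi/\partial x^2=L(x)(L(x)-1)=v(x)^2$. By smoothness and compactness, there is a constant $c_\varepsilon>0$ such that, on $[\varepsilon,1-\varepsilon]^2$,
$$\Psi(x,s)=\tfrac12v(x)^2(x-s)^2+O(|x-s|^3),\qquad \Psi(x,s)\ge c_\varepsilon(x-s)^2.$$

The terms of (A.12) with $|j-k|>\lambda^{3/5}$ thus sum to $o(1)$. For the other terms, the prefactor in (A.13) is $1+o(1)$. Their sum is at most
$$(1+o(1))\,\frac{(1-\varepsilon)v(x)}{\sqrt{2\pi\lambda}}\sum_{i\in\mathbb Z}e^{-v(x)^2i^2/(2\lambda)}=1-\varepsilon+o(1).$$
This proves (A.12).

For large $\lambda$, we can now choose $z_\infty$ so large that, for every $k$ in the range,
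$$G_k(\lambda e^{-z_k})\le\alpha\sum_j\tilde w_jK_{kj}(z_j-z_k)+Q_k(\lambda e^{z_\infty-z_k})<\alpha.$$
When $Y=z_k$, we have $F=\lambda e^{-z_k}$ and hence $\ell(F)>k$. It follows that

$$R^-\ge\sum_k\tilde\nu_kQ_k(\lambda)=\alpha\sum_k\tilde w_k=(1-\varepsilon+o(1))\,\alpha\sqrt{\frac{\lambda}{2\pi}}\int_\varepsilon^{1-\varepsilon}v(x)\,dx.\tag{A.14}$$

Letting $\varepsilon\to0$ proves (6.1).

To obtain a finite mixture of lognormal distributions, replace $Y$ by $Y+\sigma Z$, where $Z$ is an independent standard normal rv. Let $G^\sigma_k$ be the resulting predictive distribution. As $\sigma\to0$, we have $G_k^\sigma(\lambda e^{-z_k-\sigma Z})\to G_k(\lambda e^{-z_k})<\alpha$ for every value of $Z$. By Fatou's lemma, the lower bound (A.14) persists in the limit. This completes the proof of Theorem 3. ∎

Finally, fix an integer $h\ge0$. By (A.4), $Q_{k-h}(\lambda)/Q_k(\lambda)=(k/\lambda)^h+o(1)$ uniformly over the indices above. The same construction therefore gives
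$$P(A<\ell(F)-h)\ge(\varepsilon^h-o(1))\,\alpha\sum_k\tilde w_k.$$
This is still of order $\alpha\sqrt{\log(1/\alpha)}$, as claimed in Section 6.
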